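# WHEN MAP SPEAKER ADAPTATION ADMITS A ONE-TRIAL UNIVERSAL WOLF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study wolf attacks on maximum a posteriori (MAP) speaker adaptation with unadapted covariances and exact likelihood-ratio scores, where the attacker may inject arbitrary feature vectors. Ohki and Otsuka gave a wolf that impersonates half of the speakers in one trial and asymptotically all of them in two. We show that one trial suffices if the universal background model (UBM) is known to the attacker, lies outside a null set, and has no component whose covariance dominates all the others. Two frames computed from the UBM alone then pass any threshold with probability tending to 1, provided the enrollment data have a density. For generic UBMs and nondegenerate, sign-symmetric speaker populations, we also find the exact high-threshold wolf attack probability for every utterance length. It is $1/2$ if a component dominates. Otherwise it is $1-2^{-\kappa}\ge 3/4$ for one frame and $1$ for two or more, where $\kappa$ is the largest number of components that tie at infinity.

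**Index Terms**— biometrics, speaker verification, wolf attack, MAP adaptation, Gaussian mixture

## 1. INTRODUCTION

The false acceptance rate of a biometric system describes impostors who present their own traits. An attacker is free to present something else. The wolf attack probability (WAP) [1, 2] measures this risk as the largest acceptance rate that one input can reach over the enrolled population.

This paper concerns automatic speaker verification (ASV) by MAP adaptation of a Gaussian mixture UBM [3], with the covariances left unchanged. Ohki and Otsuka [4, Theorem 1] showed that a large feature vector $x$ and its negative split the speakers between them. One of the two is therefore a $0.5$-wolf, and two trials cover the population. In their experiments, the first-trial success rate of a 400-frame wolf also stayed near $0.5$.

Their analysis follows a direction in which one mixture component outweighs the rest. The log-likelihood ratio is then asymptotically affine, so the gain at $x$ is lost at $-x$. We instead use a line along which several components keep fixed posterior odds. On this line the score grows like a *maximum* of linear functions, and the contributions of its two ends no longer cancel. Our contributions are as follows.

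1. For almost every UBM without a dominant component, we construct from the UBM two frames that turn any utterance into an asymptotically universal wolf in **one trial** (Theorem 1). The speakers need only satisfy a nondegeneracy condition, which holds whenever the enrollment data have a density.
2. For almost every UBM and every nondegenerate population, we determine the high-threshold limit of the WAP for each number of frames (Theorem 2). For sign-symmetric populations and no dominant component, the best single feature vector achieves exactly $1-2^{-\kappa}\ge3/4$. Thus $0.5$ is not optimal even for one frame, and two frames are necessary for a universal wolf.
3. Unlike the attack in [4], ours needs knowledge of the UBM. We prove that this is unavoidable. If the precision matrices carry a secret random perturbation and the speakers' mean offsets are bounded and symmetric, no input beats $1/2$ in the high-threshold limit (Theorem 3).

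## 2. PREVIOUS WORKS

Wolves appear in the speaker taxonomy of Doddington et al. [5], and the WAP was formalized in [1, 2]. Kryszczuk and Drygajlo [6] observed that likelihood-ratio face verifiers accept very noisy images. Ohki and Otsuka [7] exploited the mismatch between the UBM and the true feature distribution. Alegre et al. [8] spoofed ASV systems with artificial non-speech signals. More recent dictionary attacks target neural embeddings. Marras et al. [9] optimize master voices, and Paik et al. [10] treat master faces as a maximum coverage problem. The success rates in these attacks are measured experimentally.

The closest result is Theorem 1 of [4], and we know of no later improvement of it. From that paper we take the attack model, the idea of sending a feature vector to infinity, and the use of opposite directions. Scaling inputs to infinity is also the method of Hein et al. [11] for ReLU classifiers. The theorem of [4] is stated for all sufficiently large vectors. It should be read along a fixed direction with a unique leading component, since its identity (15) can fail at ties (Section 4.1). Ties are the new ingredient here. Our estimate of $\kappa$ for random UBMs uses Wendel's theorem [12], in the spirit of work on random matrix games [13, 14].

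## 3. VULNERABILITY IN MAP ADAPTATION

### 3.1. MAP Adaptation

The UBM is a mixture on $\mathbb R^D$,

$$p(x)=\sum_{i=1}^M w_i\,p_i(x),\qquad p_i=\mathcal N(\mu_i,\Sigma_i),$$

with $w_i>0$ and $\Sigma_i$ positive definite. We write

$$P_i=\Sigma_i^{-1},\qquad g_i(x)=\log\big(w_ip_i(x)\big),\qquad \gamma_i(x)=\frac{w_ip_i(x)}{p(x)}.$$

A speaker $u$ enrolls with frames $x^u_1,\dots,x^u_N$, where $N\ge1$. With relevance factor $r>0$, MAP adaptation [3] moves the $i$-th mean by the offset

$$m_i^u=\frac{\sum_{n}\gamma_i(x^u_n)\,(x^u_n-\mu_i)}{r+\sum_n\gamma_i(x_n^u)}. \tag{1}$$

The speaker model is

$$\widehat p(x\mid u)=\sum_{i=1}^M \widehat w_i^u\,\mathcal N(x\mid\mu_i+m_i^u,\Sigma_i).$$

The weights $\widehat w_i^u$ are positive, sum to one, and may or may not be adapted. The covariances are those of the UBM, which is the case called *linear scoring* in [4]. A *population* is a probability distribution of the offsets and weights. Only Lemma 2 uses the particular rule (1).

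### 3.2. Likelihood Ratio

Dividing each adapted Gaussian by its UBM counterpart gives

$$L_u(x)=\frac{\widehat p(x\mid u)}{p(x)}=\sum_{i=1}^M\gamma_i(x)\exp\big(a_i^u\cdot x+b_i^u\big), \tag{2}$$

where

$$a_i^u=P_im_i^u,\qquad b_i^u=\log\frac{\widehat w_i^u}{w_i}-a_i^u\cdot\mu_i-\tfrac12\,a_i^u\cdot m_i^u .$$

One trial consists of an utterance $X=(x_1,\dots,x_F)$. As in [3], it is accepted at threshold $t>0$ if

$$S_u(X)=\frac1F\sum_{f=1}^F\log L_u(x_f)>\log t .$$

For $F=1$ this is the test analyzed in [4].

**Definition 1.** *The acceptance rate of $X$ is $\mathrm{AR}_t(X)=\Pr_u[S_u(X)>\log t]$, and $X$ is a $\delta$-wolf if $\mathrm{AR}_t(X)\ge\delta$. We put*

$$\mathrm{WAP}_F(t)=\sup_{X\in(\mathbb R^D)^F}\mathrm{AR}_t(X),\qquad \mathrm{WAP}_F(\infty)=\lim_{t\to\infty}\mathrm{WAP}_F(t).$$

Since $\mathrm{WAP}_F(t)$ is nonincreasing in $t$, the limit exists. It is the part of the risk that no choice of threshold removes.

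### 3.3. Ties at Infinity

**Definition 2.** *For $v\neq0$, let $Q_i(v)=v^\top P_iv$, and let the* tie set *$T(v)$ be the set of indices that minimize $Q_i(v)$. Put $\kappa=\max_{v\ne0}|T(v)|$.*

- *Component $i$ is* dominant *if $\Sigma_i-\Sigma_j$ is positive definite for all $j\ne i$.*
- *The UBM is* regular *if, for every $v\ne0$, the vectors $P_iv$ with $i\in T(v)$ are linearly independent.*

For diagonal covariances, a dominant component must have the strictly largest variance in all $D$ coordinates at once.

**Lemma 1.** *(i) The tuples $(\Sigma_1,\dots,\Sigma_M)$ that are not regular form a Lebesgue null set, both among full and among diagonal covariances.*

*(ii) $\kappa=1$ if and only if there is a dominant component.*

*Proof.* (i) Fix symmetric matrices $P_1,\dots,P_M$ and consider $P_i'=P_i+c_iI$ for $c\in\mathbb R^M$. For each index set $J=\{i_0,\dots,i_k\}$ with $k\ge1$, define a smooth map from the unit sphere to $\mathbb R^k$ by

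$$\Phi_J(v)=\big(v^\top(P_{i_l}-P_{i_0})v\big)_{l=1}^k .$$

By Sard's theorem, its critical values form a null set. Hence, for almost every $c$ and for all $J$, the point $(c_{i_0}-c_{i_l})_{l=1}^k$ is not a critical value of $\Phi_J$.

Take such a $c$ with all $P_i'$ positive definite, and a unit vector $v$ whose tie set for $(P_i')$ is $J$. Then $\Phi_J(v)=(c_{i_0}-c_{i_l})_{l=1}^k$, so the differential at $v$ is onto. This means that the projections onto $v^\perp$ of the vectors $(P_{i_l}-P_{i_0})v$, $1\le l\le k$, are independent. The vectors $(P'_{i_l}-P'_{i_0})v$ have the same projections, so they are independent too.

Now suppose $\sum_{l=0}^k\alpha_lP'_{i_l}v=0$. The numbers $v^\top P'_{i_l}v$ are equal and positive, so the inner product with $v$ gives $\sum_l\alpha_l=0$. Thus $\sum_{l\ge1}\alpha_l(P'_{i_l}-P'_{i_0})v=0$, and all $\alpha_l$ vanish. Tie sets of size one impose no condition, so $(P_i')$ is regular.

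The non-regular set is semialgebraic, hence measurable. Adding multiples of $I$ preserves diagonality, so Fubini's theorem shows that this set is null in both classes of precision matrices. Matrix inversion is a diffeomorphism and preserves null sets.

(ii) Component $i$ is dominant exactly when $P_j-P_i$ is positive definite for all $j\ne i$. In that case $T(v)=\{i\}$ for all $v$.

Suppose no component is dominant, and pick any $v_0\ne0$. If $|T(v_0)|\ge2$, we are done. Otherwise $T(v_0)=\{i\}$, and some $P_j-P_i$ with $j\ne i$ has an eigenvector $v_1$ with eigenvalue at most $0$. Since $Q_j(v_0)>Q_i(v_0)$, the vectors $v_0$ and $v_1$ are not parallel, so the segment between them avoids the origin. Let $v$ be the first point of this segment at which some $Q_k-Q_i$ with $k\ne i$ vanishes. Then $i,k\in T(v)$. □

The proof of (ii) finds a tie by computing eigenvectors and solving $M-1$ quadratic equations in one variable.

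**Definition 3.** *The* slopes *of speaker $u$ in a unit direction $v$ are $s_i^u(v)=a_i^u\cdot v$.*

- *A population is* nondegenerate *if, for each fixed $v$, the slopes $s_i^u(v)$ with $i\in T(v)$ are almost surely nonzero and pairwise distinct.*
- *It is* sign-symmetric *if the law of $(m_1^u,\dots,m_M^u)$ is unchanged when any one offset is negated.*

Nonzero slopes are assumed in [4]. The next lemma derives nondegeneracy from the enrollment procedure.

**Lemma 2.** *Let the UBM be regular. A population is nondegenerate if its offsets have a joint density. It is also nondegenerate if the offsets are given by (1) and the enrollment frames have a joint density for each length $N$.*

*Proof.* Fix $v$ and distinct $i,j\in T(v)$. Both $s_i^u(v)=m_i^u\cdot P_iv$ and $s_i^u(v)-s_j^u(v)$ are nonzero linear functions of the offsets. This proves the first claim.

Under (1), both are real-analytic functions on $\mathbb R^{DN}$. Such a function either vanishes identically or has a null zero set. If all enrollment frames equal $x$, then

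$$s_i^u(v)=\frac{N\gamma_i(x)}{r+N\gamma_i(x)}\,(x-\mu_i)\cdot P_iv .$$

This is nonzero at $x=\mu_i+v$. By regularity, there is also an $x$ with $(x-\mu_i)\cdot P_iv=1$ and $(x-\mu_j)\cdot P_jv=0$, and there $s_i^u(v)\ne s_j^u(v)$. So neither function vanishes identically. When $T(v)=\{i\}$, only the statements about $s_i^u(v)$ are needed. □

For example, independent centered Gaussian offsets with positive definite covariances are both nondegenerate and sign-symmetric.

### 3.4. Universal Wolf in Linear Scoring

Let the UBM be regular and let $v$ be a unit vector. By regularity, the linear system

$$v^\top P_i\,(y-\mu_i)=0\qquad(i\in T(v)) \tag{3}$$

has a solution $y$. Fix one, and put $\omega=\max_{i,k\in T(v)}\|(P_i-P_k)v\|$. The line $y+\mathbb Rv$ depends only on the UBM and on $v$.

**Lemma 3.** *For every speaker $u$ and every $\varepsilon\ge0$, there is a constant $C$ such that*

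$$\log L_u(y+\lambda v+e)\ \ge\ \lambda\,s_i^u(v)-|\lambda|\,\omega\varepsilon-C \tag{4}$$

*for all $i\in T(v)$, all $\lambda\in\mathbb R$ and all $\|e\|\le\varepsilon$.*

*Proof.* Put $z=y+e$ and $x=z+\lambda v$. For every $k$,

$$g_k(x)=g_k(z)-\lambda\,v^\top P_k(z-\mu_k)-\tfrac12\lambda^2Q_k(v).$$

Fix $i\in T(v)$. If $k\in T(v)$, the quadratic terms of $g_k$ and $g_i$ agree, and (3) gives

$$g_k(x)-g_i(x)=g_k(z)-g_i(z)-\lambda\,v^\top(P_k-P_i)e. \tag{5}$$

If $k\notin T(v)$, then $g_k(x)-g_i(x)$ is a quadratic in $\lambda$. Its leading coefficient is negative and independent of $e$, and its other coefficients are bounded for $\|e\|\le\varepsilon$. It is therefore bounded above.

In both cases $g_k(x)-g_i(x)\le C_0+|\lambda|\omega\varepsilon$, with $C_0$ independent of $i$, $k$, $\lambda$ and $e$. Hence

$$\frac1{\gamma_i(x)}=\sum_k e^{g_k(x)-g_i(x)}\le M e^{C_0+|\lambda|\omega\varepsilon}.$$

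Keeping only the $i$-th term of (2), we get

$$\log L_u(x)\ge\log\gamma_i(x)+\lambda s_i^u(v)+a_i^u\cdot z+b_i^u .$$

The last two terms are bounded for $\|e\|\le\varepsilon$, and (4) follows. □

The bound (4) holds for every tied component and both signs of $\lambda$. We may therefore use a different component at each end of the line.

**Theorem 1.** *Let the UBM be regular with no dominant component. Choose a unit vector $v$ with $|T(v)|\ge2$ and a solution $y$ of (3). For any $F\ge2$ and any fixed frames $x_3,\dots,x_F$, put*

$$X_\lambda=(y+\lambda v,\ y-\lambda v,\ x_3,\dots,x_F),\qquad \Delta_u=\max_{i\in T(v)}s_i^u(v)-\min_{i\in T(v)}s_i^u(v).$$

*Then every speaker $u$ has a constant $C_u$ such that*

$$F\,S_u(X_\lambda)\ \ge\ \lambda\Delta_u-C_u\qquad\text{for all }\lambda\ge0. \tag{6}$$

*If the population is nondegenerate, then for every threshold $t>0$,*

$$\lim_{\lambda\to\infty}\mathrm{AR}_t(X_\lambda)=1,\qquad\text{and so}\qquad \mathrm{WAP}_F(t)=1 .$$

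*Moreover, for any finite set of speakers drawn from that population, almost surely all of them accept $X_\lambda$ once $\lambda$ is large enough.*

*Proof.* The direction $v$ exists by Lemma 1(ii). Let $i,j\in T(v)$ attain the largest and the smallest slope of $u$. Apply (4) with $\varepsilon=0$, first to $(i,\lambda)$ and then to $(j,-\lambda)$. Adding the two bounds gives

$$\log L_u(y+\lambda v)+\log L_u(y-\lambda v)\ge\lambda\big(s_i^u(v)-s_j^u(v)\big)-2C .$$

The other frames contribute a finite amount independent of $\lambda$. This proves (6).

Nondegeneracy gives $\Delta_u>0$ almost surely, so $S_u(X_\lambda)\to\infty$ almost surely. Dominated convergence yields $\mathrm{AR}_t(X_\lambda)\to1$. The last claim holds because a finite union of null events is null. □

The same proof gives three further facts.

*Noise.* If each of the two frames is perturbed by a vector of norm at most $\varepsilon$, then (6) holds with $\Delta_u-2\omega\varepsilon$ in place of $\Delta_u$ and a different constant. The tolerated noise does not shrink as $\lambda$ grows.

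*Amplitude.* By (2), $\log L_u(x)\le\|x\|\max_i\|a_i^u\|+\max_ib_i^u$. For a fixed speaker, any attack thus needs a frame of norm at least of order $\log t$. For fixed $F$ and $\Delta_u>0$, (6) attains this order.

*Truncated scoring.* It is common to restrict both mixtures to the few best-scoring UBM components [3]. Suppose at least two are kept, with a fixed tie-breaking rule. By (5) with $e=0$, the same two components $i,j\in T(v)$ are kept at both ends of the line for large $\lambda$. Truncation only decreases the denominator of $L_u$, so (6) holds for large $\lambda$ with $\Delta_u$ replaced by $|s_i^u(v)-s_j^u(v)|$.

### 3.5. Limits of the Attack

We now compute the best possible success rate. For a unit vector $v$, put

$$\beta(v)=\Pr_u\Big[\max_{i\in T(v)}s_i^u(v)>0\Big],\qquad \beta=\sup_{\|v\|=1}\beta(v).$$

**Theorem 2.** *Let the UBM be regular and the population nondegenerate. Then*

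$$\mathrm{WAP}_F(\infty)=\begin{cases}\beta,&F=1\ \text{ or }\ \kappa=1,\\[2pt] 1,&F\ge2\ \text{ and }\ \kappa\ge2.\end{cases}$$

*If the population is also sign-symmetric, then $\beta=1-2^{-\kappa}$. In that case, for every threshold and every $\delta<1-2^{-\kappa}$, some single feature vector is a $\delta$-wolf.*

*Proof.* The case $F\ge2$, $\kappa\ge2$ is Theorem 1.

*Lower bound.* Fix $v$ and take $y$ from (3). By Lemma 3, $L_u(y+\lambda v)\to\infty$ as $\lambda\to\infty$ whenever some slope in $T(v)$ is positive. Repeating this frame $F$ times and applying Fatou's lemma gives $\mathrm{WAP}_F(t)\ge\beta(v)$. Hence $\mathrm{WAP}_F(t)\ge\beta$ for all $F$ and $t$.

*Upper bound for $F=1$.* Choose $x_n$ with $\mathrm{AR}_n(x_n)\ge\mathrm{WAP}_1(n)-1/n$, so that $\mathrm{AR}_n(x_n)\to\mathrm{WAP}_1(\infty)$. Along a bounded subsequence, $L_u(x_n)$ would be bounded for each $u$, and the limit would be $0$. So we may pass to a subsequence with $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to v$.

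Fix $i\in T(v)$ and a speaker $u$. For $k\notin T(v)$,

$$\log\gamma_k(x_n)\le g_k(x_n)-g_i(x_n)=-\tfrac12\|x_n\|^2\big(Q_k(v)-Q_i(v)+o(1)\big),$$

so the $k$-th term of (2) tends to $0$. For $k\in T(v)$, the $k$-th term is at most

$$\exp\big(\|x_n\|(s_k^u(v)+o(1))+b_k^u\big).$$

Therefore $L_u(x_n)\to0$ for every speaker whose slopes in $T(v)$ are all negative. By nondegeneracy, these speakers have probability $1-\beta(v)$. Dominated convergence gives $\mathrm{WAP}_1(\infty)\le\beta(v)\le\beta$.

*Upper bound for $\kappa=1$.* Let component $1$ be dominant, so that $T(v)=\{1\}$ for all $v$. From (2) and $\gamma_k\le e^{g_k-g_1}$,

$$L_u(x)\,e^{-a_1^u\cdot x}\le\sum_k\exp\big(g_k(x)-g_1(x)+(a_k^u-a_1^u)\cdot x+b_k^u\big).$$

The first term is constant, and every other exponent is a strictly concave quadratic in $x$. So $\log L_u(x)\le a_1^u\cdot x+K_u$ for all $x$, with $K_u$ finite. If $\bar x$ is the mean of the frames of $X$, then

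$$\mathrm{AR}_t(X)\le\Pr[a_1^u\cdot\bar x>0]+\Pr[K_u>\log t]\le\beta+\Pr[K_u>\log t].$$

The last probability tends to $0$ and depends on neither $X$ nor $F$.

*Value of $\beta$.* Negating $m_i^u$ negates $s_i^u(v)$ and leaves the other slopes unchanged. The slopes in $T(v)$ are almost surely nonzero, so under sign symmetry their $2^{|T(v)|}$ sign patterns are equally likely. Thus $\beta(v)=1-2^{-|T(v)|}$ and $\beta=1-2^{-\kappa}$. The final claim follows from the lower bound. □

To place a frame on a tie, the attacker must know the UBM. The next theorem shows that an arbitrarily small secret perturbation restores the value $1/2$ of [4] as an upper bound at high thresholds, however long the utterance is.

**Theorem 3.** *Fix the weights $w_i$, the means $\mu_i$, positive definite matrices $P_i^0$, and numbers $\eta,\rho>0$. Let $P_i=P_i^0+c_iI$, where $c_1,\dots,c_M$ are independent and uniform on $[0,\eta]$. Suppose that, given $c$, the offsets satisfy $\|m_i^u\|\le\rho$ and $(m_1^u,\dots,m_M^u)$ has the same law as its negative. Then there is a constant $K$ such that every fixed utterance $X$, of any length, satisfies*

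$$\Pr_{c,u}[S_u(X)>\log t]\le\frac12+\frac K{\log t}\qquad(t>1).$$

*Proof.* Put $A=\rho\max_i(\|P_i^0\|+\eta)$ and $B=\max_i(A\|\mu_i\|-\log w_i)\ge0$. Then $\|a_i^u\|\le A$ and $b_i^u\le B$.

Let $j(x)$ be the smallest index maximizing $g_i(x)$. Let $E(x)$ be the event that $|g_i(x)-g_k(x)|\le2A\|x\|$ for some $i\ne k$. Both depend on $c$ but not on $u$. With $j=j(x)$, equation (2) and $\gamma_i\le e^{g_i-g_j}$ give

$$\log L_u(x)\le a_j^u\cdot x+\log M+B+\max_i\big(g_i(x)-g_j(x)+(a_i^u-a_j^u)\cdot x\big).$$

The maximum is always at most $2A\|x\|$, and it equals $0$ outside $E(x)$. Hence

$$\log L_u(x)\le a^u_{j(x)}\cdot x+Z(x),\qquad Z(x)=\log M+B+2A\|x\|\,\mathbf 1_{E(x)}\ge0. \tag{7}$$

Since $\operatorname{tr}P_i^{-1}\le\operatorname{tr}(P_i^0)^{-1}$, there is an $R>0$ independent of $c$ such that, for $\|x\|\ge R$,

$$\frac{\partial g_i(x)}{\partial c_i}=\tfrac12\operatorname{tr}P_i^{-1}-\tfrac12\|x-\mu_i\|^2\le-\tfrac14\|x\|^2 .$$

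For $k\ne i$, the function $g_k$ does not depend on $c_i$. Given $c_k$, the values of $c_i$ with $|g_i(x)-g_k(x)|\le2A\|x\|$ therefore fill an interval of length at most $16A/\|x\|$. A union bound over pairs gives $\Pr[E(x)]\le8M^2A/(\eta\|x\|)$ for $\|x\|\ge R$. So for every $x$,

$$\mathbb E\,Z(x)\le K:=\log M+B+2AR+16M^2A^2/\eta .$$

Averaging (7) over the frames gives $S_u(X)\le\Lambda+\bar Z$, where $\Lambda=\frac1F\sum_fa^u_{j(x_f)}\cdot x_f$, $\bar Z\ge0$ and $\mathbb E\bar Z\le K$. Given $c$, the quantity $\Lambda$ is linear in the offsets, so $\Pr[\Lambda>0]\le1/2$. Markov's inequality gives $\Pr[\bar Z>\log t]\le K/\log t$. Adding the two bounds proves the theorem. □

## 4. EXAMPLES

### 4.1. A Two-Component Wolf

Take $D=M=2$, all weights equal to $1/2$, $\mu_1=\mu_2=0$, $P_1=\operatorname{diag}(1,2)$ and $P_2=\operatorname{diag}(2,1)$. This UBM is regular, and its ties lie along $(1,\pm1)$. For $v=(1,1)/\sqrt2$ and $y=0$, both posteriors equal $1/2$ on the whole line. Dropping $u$ and $v$ from the slopes and constants, we have

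$$L_u(\lambda v)=\tfrac12\big(e^{\lambda s_1+b_1}+e^{\lambda s_2+b_2}\big),$$

and so

$$L_u(\lambda v)\,L_u(-\lambda v)=\tfrac14\big(e^{2b_1}+e^{2b_2}\big)+\tfrac12e^{b_1+b_2}\cosh\big(\lambda(s_1-s_2)\big).$$

The product diverges for every speaker with $s_1\ne s_2$.

For a nondegenerate, sign-symmetric population, each of the frames $\lambda v$ and $-\lambda v$ is accepted with probability tending to $3/4$. The two rates add up to $3/2$ in the limit, rather than to $1$ as in [4, Eq. (15)].

### 4.2. A Shared Covariance

Regularity cannot simply be dropped from Theorem 1. Take $D=1$ and two components with unit variance and means $\pm1$. Neither is dominant, and the UBM is not regular. If both adapted means lie in $(-1,1)$, then $L_u(x)\to0$ as $|x|\to\infty$, so $L_u$ is bounded. Any population of such speakers has $\mathrm{WAP}_F(\infty)=0$ for all $F$.

### 4.3. Random Diagonal Covariances

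For diagonal covariances, a direction with many ties can be sought by linear programming. Let $\pi_i\in(0,\infty)^D$ be the diagonal of $P_i$, and let $\bar\pi=\frac1M\sum_i\pi_i$. Choose a probability vector $z\in\mathbb R^D$ that maximizes $\min_i(\pi_i-\bar\pi)\cdot z$, and set $v^*_d=\sqrt{z_d}$.

We use Wendel's theorem [12] in the following form. If $D$ independent random vectors in $\mathbb R^k$ each have a density symmetric about the origin, then they all lie in some closed half-space through the origin with probability $2^{1-D}\sum_{j=0}^{k-1}\binom{D-1}j$.

**Proposition 1.** *Suppose the $D$ vectors $(\pi_{1d},\dots,\pi_{Md})$ are independent, and each has a density symmetric about some multiple of $(1,\dots,1)$. Then the UBM is almost surely regular, and for $1\le k<M$,*

$$\Pr[\kappa\le k]\le\Pr\big[|T(v^*)|\le k\big]\le\binom Mk\,2^{1-D}\sum_{j=0}^{k-1}\binom{D-1}{j}. \tag{8}$$

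*Proof.* Regularity follows from Lemma 1(i). Let $V=\min_i(\pi_i-\bar\pi)\cdot z$ be the optimal value. By the minimax theorem,

$$V=\min_\theta\max_d\sum_i\theta_i(\pi_{id}-\bar\pi_d),$$

where $\theta$ ranges over probability vectors in $\mathbb R^M$. The uniform $\theta$ shows that $V\le0$. An optimal $\theta$ satisfies $\sum_i\theta_i(\pi_i-\bar\pi)\cdot z\le V$, so it is supported on the indices minimizing $\pi_i\cdot z=Q_i(v^*)$, that is, on $T(v^*)$.

If $|T(v^*)|\le k$, take a $k$-element set $J\supseteq T(v^*)$. The vectors $\xi_d=(\pi_{id}-\bar\pi_d)_{i\in J}$, $1\le d\le D$, then all lie in the half-space $\{\xi:\sum_{i\in J}\theta_i\xi_i\le0\}$.

For each fixed $J$, these vectors are independent and symmetric about the origin. They have densities, because the linear map defining $\xi_d$ is onto $\mathbb R^k$ when $k<M$. Wendel's theorem and a union bound over $J$ give (8). □

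The experiments of [4] use $D=60$ and $64\le M\le512$. For these sizes and $k=4$, the bound (8) is at most

$$\binom{512}{4}\cdot34280\cdot2^{-59}<2\cdot10^{-4}.$$

In this random model, with probability above $0.9998$, the direction $v^*$ thus ties at least five components. For a nondegenerate, sign-symmetric population, a single frame on its line then has limiting acceptance rate at least $31/32$, and two frames have limiting rate $1$. These figures are consequences of the model and are not measurements on trained UBMs.

## 5. CONCLUSION

For a known regular UBM with no dominant component and a nondegenerate population, two frames on a tie line form an asymptotically universal wolf in one trial. For sign-symmetric populations, Theorem 2 shows that both the second frame and the absence of a dominant component are necessary at high thresholds. Theorem 3 shows that knowledge of the UBM is needed as well.

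As in [4], the attacker is assumed to control the feature vectors. We have run no experiments, and we make no claim about acoustic channels or about systems that clip or normalize features or scores. The theorems concern the likelihood ratio (2). Its first-order approximation in the offsets [15], also called linear scoring, is an odd function of the offsets. It therefore accepts any fixed input with probability at most $1/2$ on a symmetric population at a positive score threshold, and Theorem 1 does not extend to it. The exact WAP at a finite threshold remains open when only one frame is allowed, when a component dominates, or when the features are bounded.
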